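# An Averaged EM Criterion Determines the Warm-Start Mixing Time of Normal Mixture Data Augmentation for Log-Concave Models, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

Data augmentation schemes are commonly chosen by inspecting an information matrix or the autocorrelations of linear functions, a practice justified by a normal approximation. We justify it without approximation for a large class of schemes. The posterior is a product of log-concave factors, and the latent variables represent some of these factors as normal scale or location mixtures. The class contains the standard samplers for probit, logistic, and quantile regression and the two-block sampler for the Bayesian lasso. For every such scheme, the mixing time from a warm start agrees, up to logarithmic factors, with one plus the spectral radius of the product of two matrices. These are the posterior covariance and the EM weight matrix, evaluated at the posterior root mean square residuals. No condition is placed on the design, the sample size, or the dimension. When the augmented-data posterior is normal, the Bayesian fraction of missing information determines the mixing time to the same accuracy. We deduce two worst-case warm-start mixing times, each sharp up to logarithms. For the Bayesian lasso it is the sample size. For the Pólya–Gamma sampler with $n$ observations, $d\ge\log^2n$ bounded covariates, and a standard normal prior, it is $n\sqrt d$. An example shows that these criteria do not determine the geometric rate of convergence.

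**Key Words:** Bayesian lasso; Fraction of missing information; Gibbs sampler; Hardy inequality; Log-concavity; Pólya–Gamma augmentation; Rate of convergence; Scale mixtures of normals.

## 1. DATA AUGMENTATION AND THE PREDICTION OF ITS SPEED

Let $\pi$ be a posterior density on $\mathbb R^d$ with covariance matrix $\Sigma$. The data augmentation (DA) algorithm of Tanner and Wong (1987) embeds $\pi$ in a joint distribution for $\theta$ and a latent variable $Z$, and alternates between the two conditional distributions. One posterior admits many such embeddings, and their speeds can differ by orders of magnitude. The designer of an algorithm therefore needs a way to predict its speed.

Van Dyk and Meng (2001, sec. 2) considered three predictors. The first is the geometric rate $\lambda^{\rm DA}$, given by

$$
1-\lambda^{\rm DA}=\inf_f\frac{\mathcal E(f)}{\operatorname{var}f(\theta)},\qquad \mathcal E(f)=\mathrm E[\operatorname{var}\{f(\theta)\mid Z\}]. \tag{1.1}
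$$

The second restricts this infimum to linear functions:

$$
\delta=1-\rho(\mathcal F_B)=\min_{v\ne0}\frac{\mathcal E(v^\top\theta)}{v^\top\Sigma v}. \tag{1.2}
$$

Here $\rho$ denotes the spectral radius and $\mathcal F_B$ is the Bayesian fraction of missing information (Liu 1994). The third, the EM criterion, uses the rate of the corresponding EM algorithm (Dempster, Laird, and Rubin 1977), which depends on the scheme only through the expected augmented information.

The third predictor is the easiest to calculate, and van Dyk and Meng built their search for efficient algorithms on it. The three agree when the joint distribution is normal (Sahu and Roberts 1999). In general one has only $1-\lambda^{\rm DA}\le\delta$. Linear functions can thus show that an algorithm is slow, but it is unclear why they should ever show that it is fast. Van Dyk and Meng (2001, sec. 4) also pointed out the lack of a general theory for comparing different schemes.

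Much subsequent work has treated one sampler at a time. Choi and Hobert (2013) and Khare and Hobert (2013) proved geometric ergodicity for the Pólya–Gamma and lasso samplers. Qin and Hobert (2019) studied probit regression in growing dimension, and Johndrow, Smith, Pillai, and Dunson (2019) proved slow mixing for imbalanced data. Closest to this article are the explicit mixing bounds of Lee and Zhang (2024) for probit, logistic, and lasso regression, and of Ascolani and Zanella (2025) for probit regression. These are upper bounds, and they do not identify the mixing time for a given dataset.

For latent variables of fixed variance, a sharp answer can be assembled from known results. The speed of the proximal sampler is governed by the Poincaré constant of the target (Chen, Chewi, Salim, and Wibisono 2022). For a log-concave target, the covariance determines that constant up to a logarithm (Klartag 2023). Scale mixtures are harder, because their augmented information varies with $\theta$. For the lasso it is unbounded, and even its posterior mean is infinite.

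We show that this variable matrix can be replaced by a single matrix, at a logarithmic cost in any dimension. The result is a two-sided formula for the mixing time that has the form of the EM criterion and holds for every dataset.

The rest of the article is arranged as follows. Section 2 defines the schemes and states the main theorems. Sections 3 and 4 prove the upper and lower bounds on the mixing time, and Section 5 relates our criterion to (1.2). Sections 6–8 treat logistic regression, the Bayesian lasso, and gradient fields. Section 9 gives counterexamples and open problems. Two lemmas are proved in the Appendix.

## 2. NORMAL MIXTURE SCHEMES AND AN AVERAGED EM CRITERION

### 2.1 The Schemes

Suppose that $\pi$ is a proper density of the form

$$
\pi(\theta)\propto e^{-U(\theta)}\prod_{i=1}^n l_i(r_i),\qquad r_i=X_i\theta-b_i\in\mathbb R^{k_i}. \tag{2.1}
$$

The $X_i$ are nonzero matrices. The function $U$ is convex and may take the value $+\infty$. Each $l_i$ is finite, positive, and log-concave, and has one of the two representations

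$$
\text{scale type:}\quad l_i(r)=\int e^{-\omega|r|^2/2}\mu_i(d\omega)\equiv e^{-V_i(|r|)}, \tag{2.2}
$$

$$
\text{location type:}\quad l_i(r)=\int e^{-|z-r|^2/2}\mu_i(dz). \tag{2.3}
$$

In (2.2), $\mu_i$ is a probability measure on $(0,\infty)$ and the latent variable is $Z_i=\omega_i$. In (2.3), $\mu_i$ is a measure on $\mathbb R^{k_i}$, the latent variable is $Z_i=z_i$, and we put $\omega_i\equiv1$. Removing the integral signs defines the joint distribution of $\theta$ and $Z=(Z_1,\ldots,Z_n)$. We call this a *normal mixture scheme*. The joint distribution need not be log-concave.

The probit sampler of Albert and Chib (1993) is of location type. The Pólya–Gamma sampler (Polson, Scott, and Windle 2013) is of scale type. So are the usual augmentations for quantile regression and for the lasso, fused lasso, and group lasso, once linear terms are absorbed into $U$ (see Polson and Scott 2013).

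### 2.2 The Criterion

For a factor of scale type, the E-step of EM assigns the weight $V_i'(|r_i|)/|r_i|$. We evaluate this weight at the posterior root mean square residual. Put

$$
R_i=(\mathrm E|r_i|^2)^{1/2},\qquad W_i=\begin{cases}V_i'(R_i)/R_i&\text{for scale type},\\ 1&\text{for location type},\end{cases}
$$

and define

$$
H=\sum_{i=1}^nW_iX_i^\top X_i,\qquad \kappa=1+\rho(\Sigma H). \tag{2.4}
$$

To see the connection with EM, let $U$ be quadratic with Hessian $Q$. The reciprocal of one minus the EM rate is $\rho(I_{\rm obs}^{-1}I_{\rm aug})$. Replace $I_{\rm obs}^{-1}$ by $\Sigma$, and replace the residuals at the mode by the $R_i$. The result is $\rho\{\Sigma(Q+H)\}$, which lies between $\kappa-1$ and $\kappa$ by (F3) below.

Let $t(B,\varepsilon)$ be the least number of DA iterations that brings every initial density bounded by $B\pi$ within $\varepsilon$ of $\pi$ in total variation. Throughout, $B\ge4$, $0<\varepsilon\le1/4$, and $\ell=\log(end)$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

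**Theorem 1.** *For every normal mixture scheme,*

$$
\frac{c\,\kappa}{\ell^{3/2}}\le t(B,\varepsilon)\le C\kappa\log^6\!\Big(\frac{end\,\kappa B}{\varepsilon}\Big).
$$

Suppose that two such schemes for the same posterior satisfy $H_1\preceq H_2$ in the positive semidefinite ordering. Then $\kappa_1\le\kappa_2$, so the first is at least as fast as the second, up to logarithms. This is the comparison that the matrix form of the EM criterion is meant to deliver. The next theorem concerns the autocorrelation criterion.

**Theorem 2.** *(a) For every normal mixture scheme, $t(B,\varepsilon)\ge c/\delta$ and $\kappa\le C(\ell/\delta)^{3/2}$.*

*(b) If $U$ is quadratic with Hessian $Q$, so that $\theta$ given $Z$ is normal, then*

$$
\frac c\ell\,(Q+H)^{-1}\preceq\mathrm E\{\operatorname{var}(\theta\mid Z)\}\preceq C\log^2(end\kappa)\,(Q+H)^{-1}, \tag{2.5}
$$

*and*

$$
\frac c\delta\le t(B,\varepsilon)\le\frac C\delta\log^8\!\Big(\frac{endB}{\delta\varepsilon}\Big). \tag{2.6}
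$$

The quantities $\kappa$, $\delta$, and $t(B,\varepsilon)$ are unchanged by affine reparameterization. In Sections 3 and 4 we may therefore take $\Sigma=I$.

### 2.3 Preliminaries

We use the following published facts about log-concave distributions.

**(F1)** A univariate log-concave density with standard deviation $\sigma$ is at most $1/\sigma$. At the median it is at least half its supremum, and on the interquartile interval it is at least $c/\sigma$ (Bobkov 1996; Lovász and Vempala 2007).

**(F2)** If $r$ is an affine function of a log-concave vector and $R^2=\mathrm E|r|^2>0$, then $\Pr(|r|\ge xR)\le Ce^{-cx}$ and $\Pr(|r|\le xR)\le Cx$ for all $x>0$ (Borell 1974; Carbery and Wright 2001).

**(F3)** Let $A\succeq0$. If a density is a log-concave function times $\exp(-\theta^\top A\theta/2)$, then its inverse covariance matrix is at least $A$ (Brascamp and Lieb 1976).

**(F4)** If a log-concave distribution on $\mathbb R^d$ has covariance at most $2I$, then $\operatorname{var}f\le C_P\,\mathrm E|\nabla f|^2$, where $C_P=C\log(ed)\ge1$ (Klartag 2023). Consequently a 1-Lipschitz function differs from its median by more than $xC_P^{1/2}$ with probability at most $Ce^{-cx}$ (Gromov and Milman 1983).

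We also need three formulas for a factor of scale type. We drop the index $i$ and write $\mathrm E_s$ for expectation given $|r|=s$, under which $\omega$ has distribution $e^{V(s)-\omega s^2/2}\mu(d\omega)$. Differentiation gives $G(s)\equiv\mathrm E_s\omega=V'(s)/s$ and $G'(s)=-s\operatorname{var}_s\omega$. Thus $G$ is nonincreasing. Because $V$ is convex, $sG(s)$ is nondecreasing. Hence

$$
W\min(1,R/s)\le G(s)\le W\max(1,R/s). \tag{2.7}
$$

The Fisher information about $s$ in $\omega$ is

$$
s^2\operatorname{var}_s\omega=G(s)-V''(s)\le G(s). \tag{2.8}
$$

Finally, $\mathrm E_se^{-x\omega}=e^{-\Psi_s(x)}$, where

$$
\Psi_s(x)=V(\sqrt{s^2+2x})-V(s)=\int_0^xG(\sqrt{s^2+2y})\,dy\ \ge\ xG(\sqrt{s^2+2x}). \tag{2.9}
$$

This function is concave in $x$ and nonincreasing in $s$.

For a factor of location type, the Fisher information about $r$ is $\operatorname{var}(z\mid r)=I+\nabla^2\log l(r)\preceq I$.

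## 3. AVERAGING THE AUGMENTED INFORMATION

By (2.7) and (2.8), the information carried by $\omega_i$ can exceed $W_i$ by the factor $R_i/|r_i|$. In high dimension many residuals are close to zero at a typical $\theta$, so this factor cannot be removed by discarding an unlikely event. We absorb it with a Hardy inequality.

**Lemma 1.** *Let $\nu$ have a smooth positive density on $\mathbb R^d$ whose negative logarithm has Hessian at least $D^{-2}I$. Let $r$ be an affine map with $\mathrm E_\nu|r|^2\ge R^2>0$. Then for every smooth compactly supported $v$ and every $0<\eta\le1$,*

$$
\mathrm E_\nu\Big[\frac{R\,v^2}{\max(|r|,\eta R)}\Big]\le C\log(e/\eta)\big(\mathrm E_\nu v^2+D^2\,\mathrm E_\nu|\nabla v|^2\big).
$$

The posterior need not satisfy this curvature assumption. It does so after conditioning on a noisy copy of $\theta$, and the next lemma will show that the conditioning rarely makes a residual much smaller.

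**Lemma 2.** *Let $\theta$ be log-concave with covariance at most $2I$, and let $\Pr(\theta\in\mathcal A)\ge1/2$. Let $Y\mid\theta\sim\mathrm N(\theta,D^2I)$, where $D^2\ge C\,C_P\log^3(1/\epsilon)$ and $0<\epsilon\le1/4$. Then $\Pr(\theta\in\mathcal A\mid Y)\ge1/16$ with probability at least $1-2\epsilon$.*

Both lemmas are proved in the Appendix. Conditioning on a noisy copy is the device of stochastic localization (Eldan 2013). Chen and Eldan (2022) combined it with one-dimensional localization in their study of hit-and-run. The duality through Bochner's identity used below is also classical; see Cordero-Erausquin, Fradelizi, and Maurey (2004). Its merit here is that the $n$ applications of Lemma 1 add up without a factor of $n$ or $d$.

**Lemma 3.** *Let $\pi$ be log-concave with $\Sigma=I$, and let $w_i\ge0$ satisfy $\sum_iw_iX_i^\top X_i\preceq I$. For $0<\eta\le1$ put*

$$
m_i(\theta)=1+\frac{R_i}{\max(|r_i|,\eta R_i)},\qquad \Lambda=\log(end/\eta).
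$$

*Suppose that $f$ is bounded and Lipschitz, that $\varphi:\mathbb R^d\to[0,1]$ is continuous, and that for Lebesgue-almost every $\theta$,*

$$
(h^\top\nabla f)^2\le\varphi\sum_iw_im_i|X_ih|^2\quad\text{for all }h\in\mathbb R^d. \tag{3.1}
$$

*Then $\operatorname{var}f\le C\Lambda^5\,\mathrm E\varphi+\eta$.*

**Proof:** Since $f$ and $\varphi$ are bounded and continuous, it is enough to prove the inequality after convolving $\pi$ with a normal density of small variance, keeping the numbers $R_i$ fixed. We may thus assume that $\pi$ is smooth and positive, that its covariance is at most $2I$, and that $\mathrm E|r_i|^2\ge R_i^2$.

Let $\mathcal L=\Delta+(\nabla\log\pi)^\top\nabla$. The functions $\mathcal Lq$, with $q$ smooth and compactly supported, are dense among the mean-zero functions in $L^2(\pi)$ (Cordero-Erausquin et al. 2004). Integration by parts therefore gives

$$
(\operatorname{var}f)^{1/2}=\sup\big\{\mathrm E(u^\top\nabla f):\ u=\nabla q,\ \mathrm E(\mathcal Lq)^2\le1\big\}. \tag{3.2}
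$$

Fix such a $u$. With $\|\cdot\|_F$ denoting the Frobenius norm, we have

$$
\mathrm E|u|^2\le C_P,\qquad \mathrm E\|\nabla u\|_F^2\le1. \tag{3.3}
$$

The first bound follows from $\mathrm E|u|^2=-\mathrm E(q\mathcal Lq)\le(\operatorname{var}q)^{1/2}$ and (F4). The second follows from log-concavity and Bochner's identity,

$$
\mathrm E(\mathcal Lq)^2=\mathrm E\|\nabla u\|_F^2-\mathrm E\{u^\top(\nabla^2\log\pi)u\}.
$$

By (F2), there is a universal $c_0\in(0,1]$ such that each set $\mathcal A_i=\{|r_i|\ge c_0R_i\}$ has probability at least $1/2$. Apply Lemma 2 to these sets with $\epsilon=\eta^2/(8nC_P)$, for which $D^2=C\Lambda^4$ suffices. The event

$$
\mathcal G=\big\{\mathrm E(|r_i|^2\mid Y)\ge c_0^2R_i^2/16\text{ for all }i\big\}
$$

then satisfies $\Pr(\mathcal G^c)\le\eta^2/(4C_P)$.

On $\mathcal G$, Lemma 1 applies to the distribution of $\theta$ given $Y$, with $R=c_0R_i/4$. Apply it to each coordinate of $X_iu$, multiply by $w_i$, sum, and average over $Y$. Using $\sum_iw_iX_i^\top X_i\preceq I$ and (3.3), we obtain

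$$
\begin{aligned}
\mathrm E\Big[1_{\mathcal G}\sum_iw_im_i|X_iu|^2\Big]
&\le C\Lambda\sum_iw_i\,\mathrm E\big(|X_iu|^2+D^2\|X_i\nabla u\|_F^2\big)\\
&\le C\Lambda\big(\mathrm E|u|^2+D^2\,\mathrm E\|\nabla u\|_F^2\big)\le C\Lambda^5.
\end{aligned}
$$

On $\mathcal G^c$ we use $|\nabla f|^2\le2/\eta$, which follows from (3.1). The Cauchy–Schwarz inequality now gives

$$
\mathrm E(u^\top\nabla f)\le(C\Lambda^5\,\mathrm E\varphi)^{1/2}+\{2\eta^{-1}C_P\Pr(\mathcal G^c)\}^{1/2}\le(C\Lambda^5\,\mathrm E\varphi)^{1/2}+(\eta/2)^{1/2}.
$$

The lemma follows from (3.2). □

**Proof of the upper bound in Theorem 1:** Let $g(Z)$ take values in $[0,1]$. Consider a modified conditional distribution for $Z$, in which each $\omega_i$ of scale type is drawn as if $|r_i|$ were $\max(|r_i|,\eta R_i)$. Let $f(\theta)$ and $\varphi(\theta)$ be the mean and variance of $g$ under this modified distribution. They equal $\mathrm E(g\mid\theta)$ and $\operatorname{var}(g\mid\theta)$ unless some $|r_i|<\eta R_i$. By (F2), that event has probability at most $Cn\eta$.

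The derivative $h^\top\nabla f$ is the covariance of $g$ with the score in direction $h$. The $Z_i$ are independent given $\theta$, so their Fisher informations add. By (2.7), (2.8), and the corresponding bound for location type,

$$
(h^\top\nabla f)^2\le\varphi\sum_iW_im_i|X_ih|^2
$$

almost everywhere. Since $H\preceq\kappa I$, Lemma 3 applies to $\kappa^{-1/2}f$ with $w_i=W_i/\kappa$. It gives $\operatorname{var}f\le\kappa(C\Lambda^5\mathrm E\varphi+\eta)$. Returning to the unmodified distribution and using the law of total variance, we find

$$
\operatorname{var}g\le K\big[\mathrm E\{\operatorname{var}(g\mid\theta)\}+n\eta\big],\qquad K=C\kappa\Lambda^5\ge1. \tag{3.4}
$$

This is a weak Poincaré inequality in the sense of Andrieu, Lee, Power, and Wang (2022), and it can be iterated. Let $f_t$ be the density of $\theta^{(t)}$ relative to $\pi$, and put $g_t=\mathrm E(f_t\mid Z)$, so that $f_{t+1}=\mathrm E(g_t\mid\theta)$. All these functions take values in $[0,B]$. Applying (3.4) to $g_t/B$ gives

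$$
\operatorname{var}f_{t+1}=\operatorname{var}g_t-\mathrm E\{\operatorname{var}(g_t\mid\theta)\}\le(1-1/K)\operatorname{var}f_t+B^2n\eta.
$$

Hence $\operatorname{var}f_t\le B^2(e^{-t/K}+Kn\eta)$.

Put $L=\log(end\kappa B/\varepsilon)$ and $\eta=e^{-C_1L}$. For a large enough universal $C_1$ we have $B^2Kn\eta\le\varepsilon^2/2$ and $K\le C\kappa L^5$. Thus $\operatorname{var}f_t\le\varepsilon^2$ once $t\ge K\log(2B^2/\varepsilon^2)$. The total variation distance is at most $(\operatorname{var}f_t)^{1/2}$, and the bound follows. □

An extra move on $Z$ that preserves its marginal distribution keeps $g_t$ in $[0,B]$ and does not increase its variance. The upper bound therefore also holds for marginal augmentation algorithms of the sandwich form studied by Hobert and Marchev (2008).

## 4. CONSTRUCTING A SLOW FUNCTION

For the lower bound we construct a function that is close to linear and changes little in one iteration. The following lemma shows that this is enough.

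**Lemma 4.** *In any DA algorithm, suppose that $f(\theta)$ has a density bounded by one under $\pi$, and that $F\in L^2(\pi)$ satisfies $\operatorname{var}(F-f)\le10^{-4}$. Then $t(4,1/4)\ge c/\mathcal E(F)$.*

**Proof:** The DA operator is self-adjoint with spectrum in $[0,1]$, and $1-x^t\le t(1-x)$. At stationarity, therefore, $\mathrm E\{F(\theta^{(t)})-F(\theta^{(0)})\}^2\le2t\mathcal E(F)$. If $t\mathcal E(F)\le1/1250$, the root mean square of $f(\theta^{(t)})-f(\theta^{(0)})$ is at most $.04+.02=.06$.

Start the chain from $\pi$ conditioned on $f$ exceeding its upper quartile. This density is at most $4\pi$, and the upper quartile exceeds the median by at least $1/4$. The probability that $f(\theta^{(t)})$ is below the median is thus at most $4\cdot16\cdot(.06)^2<1/4$. Under $\pi$ that probability is $1/2$. □

**Lemma 5.** *Consider a normal mixture scheme with $\Sigma=I$ and $\kappa\ge2$. Let $v$ be a unit vector with $Hv=(\kappa-1)v$. For every $K\ge1$ there is a function $F$ such that*

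$$
\mathcal E(F)\le CK/\kappa,\qquad \operatorname{var}(F-v^\top\theta)\le C\ell^3/K^2.
$$

**Proof:** For each factor we construct a function $a(\omega)$ whose conditional mean is nearly $W$. For location type take $a\equiv1$. For scale type put

$$
x=\frac{K^2R^2}2,\qquad \beta=1-e^{-\Psi_0(x)},\qquad a(\omega)=\frac W\beta(1-e^{-x\omega}),\qquad \alpha(s)=\mathrm E_sa.
$$

Write $\Psi=\Psi_s(x)$ and $u=(s^2+K^2R^2)^{1/2}$. Then $\alpha(s)=W(1-e^{-\Psi})/\beta$ and $1-e^{-\Psi}\le\beta$.

Convexity of $V$ gives $\Psi\ge V'(s)(u-s)$, and also

$$
0\le-\frac{\partial\Psi}{\partial s}=V'(s)-V'(u)\frac su\le V'(s)\frac{u-s}u\le\frac\Psi u.
$$

Since $\Psi e^{-\Psi}\le1-e^{-\Psi}\le\beta$ and $u\ge KR$, it follows that

$$
\alpha(0)=W,\qquad |\alpha'(s)|\le\frac W{KR}. \tag{4.1}
$$

For $0\le y\le x$, (2.9) gives $\Psi_s(x+y)-\Psi_s(y)\le\Psi_0(x)$ and $\Psi_s(y)\ge y\Psi/x$. Hence

$$
\mathrm E_s\frac{(1-e^{-x\omega})^2}\omega=\int_0^x\big\{e^{-\Psi_s(y)}-e^{-\Psi_s(x+y)}\big\}dy\le\beta\int_0^xe^{-y\Psi/x}dy\le\frac{\beta^2x}\Psi.
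$$

Thus $\mathrm E_s(a^2/\omega)\le W^2x/\Psi$. Because $e^{-x\omega}$ lies in $[0,1]$ and has mean $e^{-\Psi}$, we also have

$$
\operatorname{var}_sa\le\frac{W^2}{\beta^2}e^{-\Psi}(1-e^{-\Psi})\le\frac{W^2}{e^\Psi-1}\le\frac{W^2}\Psi.
$$

By (2.7) and (2.9), $Wx/\Psi\le u/R\le K+s/R$. Averaging over $s=|r|$ and using (F2) gives

$$
\mathrm E(a^2/\omega)\le2KW,\qquad \mathrm E\{|r|^2\operatorname{var}(a\mid\theta)\}\le CW. \tag{4.2}
$$

Both (4.1) and (4.2) hold trivially for location type.

Now define

$$
T=\frac1{\kappa-1}\sum_ia_i(\omega_i)(X_iv)^\top r_i,\qquad F(\theta)=\mathrm E(T\mid\theta).
$$

Conditional independence and (4.2) give

$$
\mathrm E\{\operatorname{var}(T\mid\theta)\}\le\frac{Cv^\top Hv}{(\kappa-1)^2}\le\frac C\kappa.
$$

Given $Z$, the statistic $T$ is affine in $\theta$. By (F3), the inverse covariance of $\theta$ given $Z$ is at least $\sum_i\omega_iX_i^\top X_i$. The Cauchy–Schwarz inequality and (4.2) therefore give

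$$
\mathrm E\{\operatorname{var}(T\mid Z)\}\le\frac1{(\kappa-1)^2}\sum_i\mathrm E(a_i^2/\omega_i)|X_iv|^2\le\frac{CK}\kappa.
$$

The first assertion follows, because

$$
\mathcal E(F)\le\mathrm E\{F-\mathrm E(T\mid Z)\}^2\le2\mathrm E\{\operatorname{var}(T\mid\theta)\}+2\mathrm E\{\operatorname{var}(T\mid Z)\}.
$$

For the second assertion, let $J_i$ be the Jacobian of $r\mapsto\alpha_i(|r|)r$ at $r_i$. It is symmetric, and by (4.1) the operator norm of $J_i-W_iI$ is at most $2W_i|r_i|/(KR_i)$. Hence

$$
|\nabla F-v|=\frac1{\kappa-1}\Big|\sum_iX_i^\top(J_i-W_iI)X_iv\Big|\le\frac2K\max_i\frac{|r_i|}{R_i}.
$$

By (F2) the maximum has mean square at most $C\log^2(en)$. An application of (F4) completes the proof. □

**Proof of the lower bound in Theorem 1:** If $\kappa<2$, use $t(B,\varepsilon)\ge1$. Otherwise take $K=C\ell^{3/2}$ in Lemma 5, with $C$ large enough that $\operatorname{var}(F-v^\top\theta)\le10^{-4}$. By (F1), Lemma 4 applies with $f=v^\top\theta$. It gives $t(B,\varepsilon)\ge t(4,1/4)\ge c\kappa/\ell^{3/2}$. □

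## 5. COMPARING THE EM AND AUTOCORRELATION CRITERIA

**Proof of Theorem 2(a):** For the first assertion, apply Lemma 4 with $F=f$ equal to a minimizer in (1.2) of unit variance. The second assertion is trivial when $\kappa<2$. Otherwise Lemma 5 gives

$$
\delta\le2\mathcal E(F)+2\operatorname{var}(F-v^\top\theta)\le C(K/\kappa+\ell^3/K^2).
$$

Taking $K=\ell\kappa^{1/3}$ yields $\delta\le C\ell\kappa^{-2/3}$. □

**Proof of Theorem 2(b):** Put $M=Q+H$ and $A=Q+\sum_i\omega_iX_i^\top X_i$, so that $\operatorname{var}(\theta\mid Z)=A^{-1}$. Propriety makes both matrices positive definite, and (F3) gives $M\preceq\kappa\Sigma^{-1}$. We choose coordinates in which $M=I$. Then $\Sigma\preceq\kappa I$.

We begin with the left side of (2.5). Take $\eta=c/n$ small enough that, by (F2), all $|r_i|\ge\eta R_i$ with probability at least $3/4$. By (2.7) and (F2),

$$
\mathrm E\big[\omega_i1\{|r_i|\ge\eta R_i\}\big]\le W_i\Big\{1+\int_1^{1/\eta}\Pr(R_i/|r_i|>x)\,dx\Big\}\le C\ell W_i.
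$$

For a fixed unit vector $v$, Markov's inequality now gives $v^\top Av\le C\ell$ with probability at least $1/2$. Since $v^\top A^{-1}v\ge1/(v^\top Av)$, we obtain $\mathrm EA^{-1}\succeq(c/\ell)I$, as required. In particular $\Sigma\succeq(c/\ell)I$, and so

$$
\rho(X_i^\top X_i)\le C\ell\,\rho(X_i\Sigma X_i^\top)\le C\ell R_i^2. \tag{5.1}
$$

For the right side of (2.5), we use the inequality

$$
\mathrm E\operatorname{tr}\exp\Big(\sum_iS_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathrm Ee^{S_i}\Big), \tag{5.2}
$$

which holds for independent symmetric random matrices (Tropp 2012, lemma 3.4).

Put $L=\log(end\kappa)$. By (F2), all $|r_i|\le CLR_i$ except with probability at most $1/(2\kappa^2)$. Condition on a $\theta$ for which these bounds hold, and let $x>0$. Apply (2.9) to each eigenvalue of $xX_i^\top X_i$, and then use (2.7) and (5.1). This gives

$$
\log\mathrm E\big(e^{-x\omega_iX_i^\top X_i}\mid\theta\big)\preceq-\frac x\Gamma W_iX_i^\top X_i,\qquad \Gamma=C(L^2+xL)^{1/2}\ge1.
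$$

The same bound holds for location type. By (5.2), $\mathrm E(\operatorname{tr}e^{-xA}\mid\theta)\le de^{-x/\Gamma}$, and therefore

$$
\Pr\{\lambda_{\min}(A)\le1/(2\Gamma)\mid\theta\}\le de^{-x/(2\Gamma)}.
$$

Take $x=C_1L^3$ with $C_1$ a large universal constant. The last bound is then at most $1/(2\kappa^2)$, and $\Gamma\le CL^2$.

Thus $A^{-1}\preceq CL^2I$ outside an event $\mathcal B$ that is determined by $Z$ and has probability at most $\kappa^{-2}$. For a unit vector $v$, the Cauchy–Schwarz inequality and (F2) give

$$
\mathrm E(1_{\mathcal B}\,v^\top A^{-1}v)\le\mathrm E\big[1_{\mathcal B}\{v^\top(\theta-\mathrm E\theta)\}^2\big]\le C\kappa^{-1}v^\top\Sigma v\le C.
$$

This proves (2.5).

Since $\rho(\Sigma M)\ge\kappa-1$ and $\delta\le1$, (2.5) implies $\kappa\le CL^2/\delta$. Part (a) gives $L\le C\log(end/\delta)$ and the left side of (2.6). The right side now follows from Theorem 1. □

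## 6. APPLICATION: LOGISTIC REGRESSION

Let $y_i\in\{0,1\}$ have log odds $r_i=x_i^\top\theta$. Its likelihood is proportional to $e^{(y_i-1/2)r_i}/\cosh(r_i/2)$. The Pólya–Gamma sampler is the scheme of scale type with $V_i(s)=\log\cosh(s/2)$, for which

$$
W_i=\frac{\tanh(R_i/2)}{2R_i}.
$$

This weight is within a constant factor of $1/(1+R_i)$. Consider any design and any normal or flat prior that gives a proper posterior. Up to logarithms, the warm-start mixing time is then

$$
1+\rho\Big(\Sigma\sum_{i=1}^n\frac{x_ix_i^\top}{1+R_i}\Big).
$$

For the Albert–Chib probit sampler, the same formula holds without the denominators. Observations whose linear predictors are large thus receive reduced weight in the logistic scheme and full weight in the probit scheme.

For bounded covariates, Lee and Zhang (2024) obtained a mixing bound of order $nd$. The exact worst-case order is smaller.

**Corollary 1.** *Let the prior be $\mathrm N(0,I)$ and let all covariates lie in $[-1,1]$. The Pólya–Gamma sampler satisfies*

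$$
t(B,\varepsilon)\le Cn\sqrt d\,\log^6(endB/\varepsilon).
$$

*If $d\ge\log^2n$, there is such a dataset for which $t(B,\varepsilon)\ge cn\sqrt d/\ell^{3/2}$.*

**Proof:** By (F3), $\Sigma\preceq I$, so $\operatorname{var}r_i\le d$. Since $W_i\le1/(2R_i)$ and $R_i^2\ge\operatorname{var}r_i$,

$$
\kappa\le1+\sum_iW_i\operatorname{var}r_i\le1+n\sqrt d/2.
$$

For the lower bound, take every $x_i=(1,\ldots,1)^\top$ and every $y_i=1$. The common linear predictor $r$ has prior $\mathrm N(0,d)$. The likelihood is at most one, and it is at least $e^{-1}$ when $r\ge\sqrt d\ge\log n$. The posterior density of $r$ is therefore at most a constant times its prior density. This gives $R_i^2\le Cd$ and $\operatorname{var}r\ge cd$. Hence $\kappa-1=nW_1\operatorname{var}r\ge cn\sqrt d$. Theorem 1 gives both assertions. □

## 7. APPLICATION: THE BAYESIAN LASSO

Let $y\sim\mathrm N(X\beta,\sigma^2I_N)$, where $X$ is $N\times p$ and $y\ne0$. Following Park and Casella (2008), give the $\beta_j/\sigma$ independent Laplace priors with a fixed rate $\lambda$, and take $p(\sigma^2)\propto\sigma^{-2}$. In terms of $\gamma=\beta/\sigma$ and $\zeta=1/\sigma$,

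$$
\pi(\gamma,\zeta)\propto\zeta^{N-1}\exp\Big(-\tfrac12|\zeta y-X\gamma|^2-\lambda\sum_{j=1}^p|\gamma_j|\Big),\qquad \zeta>0.
$$

The two-block sampler alternates between the latent precisions $\omega_j$ and a joint draw of $(\beta,\sigma^2)$ (Rajaratnam, Sparks, Khare, and Zhang 2019). It is a normal mixture scheme with $r_j=\gamma_j$ and $W_j=\lambda/R_j$. Lee and Zhang (2024) proved a mixing bound that is polynomial in $N$ and $p$. We show that, from a warm start, $p$ enters only through a logarithm.

**Corollary 2.** *For every $X$, every $y\ne0$, and every $\lambda>0$,*

$$
t(B,\varepsilon)\le CN\log^6(eNpB/\varepsilon).
$$

*For every $N$ and $\lambda$ there is a dataset with $p=2$ for which $t(B,\varepsilon)\ge cN$.*

**Proof:** Put $\Omega=\operatorname{diag}(\omega_j)$, $A=X^\top X+\Omega$, $m=A^{-1}X^\top y$, and $S=|y-Xm|^2+m^\top\Omega m$. Given $\omega$, we have $\zeta^2S\sim\chi^2_N$ and $\gamma\mid\zeta\sim\mathrm N(\zeta m,A^{-1})$. Since $mm^\top\preceq S\Omega^{-1}$,

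$$
\mathrm E(\gamma\gamma^\top\mid\omega)=A^{-1}+Nmm^\top/S\preceq(N+1)\Omega^{-1}.
$$

Given $\gamma$, the variable $\omega_j$ is inverse Gaussian, with $\mathrm E(\omega_j^{-1}\mid\gamma)=|\gamma_j|/\lambda+\lambda^{-2}$. Hence

$$
\operatorname{var}\gamma\preceq(N+1)\operatorname{diag}\Big\{\frac1{W_j}\Big(1+\frac1{\lambda R_j}\Big)\Big\}. \tag{7.1}
$$

We next show that few of the $\lambda R_j$ are small. The numbers $h_j=1-\omega_j(A^{-1})_{jj}$ lie in $[0,1]$ and sum to $\operatorname{tr}(A^{-1}X^\top X)\le N$. All but at most $4N$ indices therefore satisfy $\mathrm Eh_j\le1/4$, and for these $\Pr(h_j\le1/2)\ge1/2$.

The conditional distribution of $\omega_j$ is stochastically decreasing in $|\gamma_j|$. At $\gamma_j=0$ it is that of $\lambda^2/\chi_1^2$. Thus $\Pr(\omega_j\le C\lambda^2)\ge3/4$, and for the same indices

$$
R_j^2\ge\mathrm E(A^{-1})_{jj}=\mathrm E\{(1-h_j)/\omega_j\}\ge c_1^2/\lambda^2,
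$$

with $c_1$ universal.

Split $H$ into two parts according to whether $\lambda R_j\ge c_1$. By (7.1), the first part contributes at most $(N+1)(1+1/c_1)$ to $\rho(\Sigma H)$. The second part has at most $4N$ terms. Each contributes at most $W_j\operatorname{var}\gamma_j\le\lambda R_j<c_1$. Hence $\kappa\le CN$, and Theorem 1 gives the upper bound.

For the lower bound, let $|y|=1$ and let both columns of $X$ equal $ay$. As $a\to\infty$, dominated convergence shows that the first two moments of $\gamma$ converge to those of the density proportional to

$$
(\gamma_1+\gamma_2)^{N-1}1\{\gamma_1+\gamma_2>0\}e^{-\lambda\|\gamma\|_1}.
$$

Under this density, $\lambda\|\gamma\|_1$ is gamma with shape $N+1$ and is independent of $\gamma/\|\gamma\|_1$. With probability at least $1/2$, the latter lies on the segment joining $(1,0)$ and $(0,1)$, where it is uniform. Thus $\operatorname{var}\gamma_1\ge\mathrm E\|\gamma\|_1^2/24$ and $R_1^2\le\mathrm E\|\gamma\|_1^2$. For large $a$ it follows that

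$$
\kappa\ge W_1\operatorname{var}\gamma_1\ge N/24.
$$

Here $\ell$ is a constant, so Theorem 1 gives $t(B,\varepsilon)\ge cN$. □

## 8. APPLICATION: SYMMETRIC TARGETS AND GRADIENT FIELDS

Symmetry can make every linear autocorrelation vanish, and ordinarily this says nothing about mixing. For normal mixture schemes it is enough to prove rapid mixing.

**Corollary 3.** *Suppose that $U$ is even and that every factor in (2.1) is of scale type with $b_i=0$. Then, whatever the matrices $X_i$,*

$$
t(B,\varepsilon)\le C\log^8(endB/\varepsilon).
$$

**Proof:** The conditional density of $\theta$ given $Z$ is even, so $\mathrm E(\theta\mid Z)=0$ and $\delta=1$. Theorem 2(a) gives $\kappa\le C\ell^{3/2}$. Now apply Theorem 1. □

For example, take a finite connected graph with positive edge weights $c_{jk}$, fix $\theta$ at zero at one vertex, and let

$$
\pi(\theta)\propto\exp\Big(-\sum_{j\sim k}c_{jk}|\theta_j-\theta_k|^q\Big),\qquad 1\le q\le2.
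$$

Each factor is a log-concave scale mixture of normals (West 1987). The case $q=1$ is the total variation prior. The DA algorithm alternates between drawing independent edge conductances and drawing a Gaussian free field with those conductances. From a warm start, it mixes in a number of iterations that is polylogarithmic in the size of the graph. The bound is uniform in the geometry and the weights, although for $q<2$ the potential is neither twice differentiable nor strongly convex.

## 9. CAUTIONS AND FURTHER WORK

### 9.1 Limitations

The geometric rate cannot replace the warm-start mixing time in our theorems. For large $J$, consider

$$
\pi(\theta)\propto\exp(J\theta-|\theta-J|-J|\theta|),\qquad \theta\in\mathbb R,
$$

with $U(\theta)=-J\theta$ and two factors of scale type. As $J\to\infty$, the moments of $\theta-J$ converge to those of a standard Laplace variable. Hence $\kappa$ stays bounded, and by (2.5), $\delta$ stays away from zero. Nevertheless, $1-\lambda^{\rm DA}\le C/J$.

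To see this, let $f(\theta)=\max(2-|\theta|,0)$, so that $\operatorname{var}f\ge ce^{-J}$. Let $T=J/\omega$, where $\omega$ is the latent variable for the factor $e^{-J|\theta|}$. Given $\theta$, the variable $T$ has mean $|\theta|+1/J$ and variance $|\theta|/J+2/J^2$. The region $|\theta|\le8$ has probability at most $Ce^{-J}$. Outside it,

$$
\Pr(T<2\mid\theta)\le e^{J|\theta|-J\theta^2/4}\le e^{-8J}.
$$

Thus $\mathcal E(f)\le\mathrm E\{f(\theta)-f(T)\}^2\le Ce^{-J}/J$, which proves the claim. Here the geometric rate reflects a region of exponentially small posterior probability, while the two simpler criteria describe the behavior from a warm start.

The form (2.1) also matters, because it fixes in advance the directions in which the latent variables observe $\theta$. Let $\theta\sim\mathrm N(0,I_2)$. Let $Y$ be $\theta$ plus independent normal noise, scaled so that $\operatorname{var}(\theta\mid Y)=hI_2$, and let $Z=(Y,Y^\top\theta)$. Given $Z$, the component of $\theta$ along $Y$ is known and the orthogonal component is $\mathrm N(0,h)$. Hence $\delta=h/2$, whereas $\mathcal E(|\theta|^2/2)=h^2/2$. Lemma 4 gives $t(4,1/4)\ge c/\delta^2$. So (2.6) can fail even when both $\pi$ and the distribution of $\theta$ given $Z$ are normal.

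Three other restrictions should be kept in mind:

1. The criterion $\kappa$ uses posterior moments. We make no claim for the EM rate evaluated at the mode, whose usual formula is undefined for the lasso when a modal coefficient is zero.
2. The bounds involve a power of $\log B$. They give much less for starting distributions whose $B$ is exponential in $d$.
3. We count iterations. When $U$ is not quadratic, the draw of $\theta$ may itself be difficult.

### 9.2 Possibilities and Open Problems

We have not optimized the logarithms. Recent preprints prove (F4) with a universal constant (Bizeul, Klartag, and Lehec 2026; Song and Zhang 2026). With that input, our proofs lower the exponents $3/2$ and $6$ in Theorem 1 to $1$ and $5$. We do not know whether the exponent $3/2$ on $1/\delta$ in Theorem 2(a) can be reduced to one for a general convex $U$.

Marginal augmentation by rescaling destroys the conditional independence of the latent variables, and for it we have only the upper bound. Models with Student $t$ errors lack the log-concavity used throughout, and the latent variables of slice samplers have no finite Fisher information. Our two-sided theorem covers none of these cases. It would be useful to know which of them admit a criterion as simple as (2.4) for arbitrary designs and data.

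## APPENDIX: TECHNICAL DETAILS FOR SECTION 3

### I. Proof of Lemma 1

By rescaling we may take $D=1$. We first prove a pointwise inequality on the line. Let $S$ have a density $p$ such that $-\log p(s)-s^2/2$ is convex, and let $v$ be smooth. We claim that, for every $s_0$,

$$
p(s_0)v(s_0)^2\le\frac{C(\mathrm Ev^2+\mathrm Ev'^2)}{\{\mathrm E(S-s_0)^2\}^{1/2}}. \tag{A.1}
$$

We may assume that $s_0=0$, that $p(0)>0$, and that the median $q$ is nonnegative. The standard deviation $\sigma$ is at most one by (F3), and $(\mathrm ES^2)^{1/2}\le q+2\sigma$. By (F1), $p(q)\ge p(0)/2$. Strong log-concavity therefore gives

$$
p(s)\ge\tfrac12p(0)e^{s(q-s)/2},\qquad 0\le s\le q.
$$

Together with $p\le1/\sigma$, this yields

$$
p(0)\le\frac C{q+\sigma},\qquad \int_0^q\frac{p(0)}{p(s)}\,ds\le\frac C{1+q}\le\frac C{q+\sigma}. \tag{A.2}
$$

Let $\mathcal I$ be the interquartile interval. By (F1), $p\ge c/\sigma$ on $\mathcal I$, so its length is at most $C\sigma$. For $s\in\mathcal I$ we have $v(q)^2\le2v(s)^2+2|\mathcal I|\int_{\mathcal I}v'^2$. Averaging over $s\in\mathcal I$ with respect to $p$ gives

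$$
v(q)^2\le C(\mathrm Ev^2+\mathrm Ev'^2).
$$

By the Cauchy–Schwarz inequality,

$$
p(0)v(0)^2\le2p(0)v(q)^2+2\,\mathrm Ev'^2\int_0^q\frac{p(0)}{p(s)}\,ds.
$$

These two bounds and (A.2) prove (A.1).

To pass to $\mathbb R^d$ we use the localization lemma of Lovász and Simonovits (1993). It states that if two continuous integrable functions on $\mathbb R^d$ have positive integrals, then both have positive integrals over some segment, possibly a point, against the $(d-1)$st power of a nonnegative affine function.

Suppose that Lemma 1 fails with a constant $C\ge2$. Apply localization to the density of $\nu$ multiplied by each of

$$
|r|^2-\frac{R^2}2\qquad\text{and}\qquad \frac{Rv^2}{\max(|r|,\eta R)}-C\log(e/\eta)(v^2+|\nabla v|^2).
$$

We obtain a probability measure on a segment for which $\mathrm E|r|^2>R^2/2$ and the inequality still fails. The segment is not a point, since at such a point the weight $R/\max(|r|,\eta R)$ would be at most $\sqrt2$. In arc length $s$, the measure therefore has a density to which (A.1) applies, and $|v'|\le|\nabla v|$.

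Choose the origin on the line so that $|r(s)|^2=a^2+b^2s^2$, with $a,b\ge0$. If $a\ge R/2$, the weight is at most 2, which is again impossible. Otherwise put $m^2=\mathrm ES^2$. Then $bm>R/2$, so the weight is at most $2m/\max(|s|,\eta m)$.

For $|s|\ge m/2$ the weight is at most 4. For $|s|\le m/2$ we have $\mathrm E(S-s)^2\ge m^2/4$. By (A.1), this range contributes at most

$$
C'(\mathrm Ev^2+\mathrm Ev'^2)\int_{-m/2}^{m/2}\frac{ds}{\max(|s|,\eta m)}\le2C'\log(e/\eta)(\mathrm Ev^2+\mathrm Ev'^2),
$$

with $C'$ universal. The inequality thus holds on the segment once $C\ge4+2C'$, which is a contradiction. □

### II. Proof of Lemma 2

Let $\mathcal B=\{y:\Pr(\theta\in\mathcal A\mid Y=y)<1/16\}$ and $h(\theta)=\Pr(Y\in\mathcal B\mid\theta)$. Suppose that $\mathrm Eh>2\epsilon$. By the definition of $\mathcal B$,

$$
\mathrm E(h1_{\mathcal A})<\mathrm Eh/16. \tag{A.3}
$$

Neither $\mathcal B$ nor its complement is a null set, so $0<h<1$. Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma for two normal means shows that $\Phi^{-1}(h)$ is Lipschitz with constant $1/D$.

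Let $z$ be a median of $\Phi^{-1}(h)$. By (F4) and the assumption on $D$,

$$
\Pr\{|\Phi^{-1}(h)-z|>x\}\le\epsilon,\qquad x=c_2\{\log(1/\epsilon)\}^{-1/2}.
$$

Here $c_2$ can be made as small as we wish by enlarging the constant in the lemma. Hence

$$
\Phi(z+x)\ge\mathrm Eh-\epsilon\ge\mathrm Eh/2>\epsilon,
$$

which implies $z+x>-\{2\log(1/\epsilon)\}^{1/2}$.

The derivative of $\log\Phi$ at $s$ is at most $1+\max(-s,0)$. For small enough $c_2$ it follows that $\Phi(z+x)\le2\Phi(z-x)$. Therefore

$$
\mathrm E(h1_{\mathcal A})\ge(\tfrac12-\epsilon)\Phi(z-x)\ge\tfrac18\Phi(z+x)\ge\mathrm Eh/16,
$$

contrary to (A.3). □

## REFERENCES

Albert, J. H., and Chib, S. (1993), "Bayesian Analysis of Binary and Polychotomous Response Data," *Journal of the American Statistical Association*, 88, 669–679.

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022), "Comparison of Markov Chains via Weak Poincaré Inequalities With Application to Pseudo-Marginal MCMC," *The Annals of Statistics*, 50, 3592–3618.

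Ascolani, F., and Zanella, G. (2025), "Mixing Times of Data-Augmentation Gibbs Samplers for High-Dimensional Probit Regression," arXiv:2505.14343.

Bizeul, P., Klartag, B., and Lehec, J. (2026), "Presenting a Proof of the Kannan–Lovász–Simonovits Conjecture," arXiv:2610.05474.

Bobkov, S. G. (1996), "Extremal Properties of Half-Spaces for Log-Concave Distributions," *The Annals of Probability*, 24, 35–48.

Borell, C. (1974), "Convex Measures on Locally Convex Spaces," *Arkiv för Matematik*, 12, 239–252.

Brascamp, H. J., and Lieb, E. H. (1976), "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and With an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366–389.

Carbery, A., and Wright, J. (2001), "Distributional and $L^q$ Norm Inequalities for Polynomials Over Convex Bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.

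Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022), "Improved Analysis for a Proximal Algorithm for Sampling," in *Proceedings of the 35th Conference on Learning Theory*.

Chen, Y., and Eldan, R. (2022), "Hit-and-Run Mixing via Localization Schemes," arXiv:2212.00297.

Choi, H. M., and Hobert, J. P. (2013), "The Pólya-Gamma Gibbs Sampler for Bayesian Logistic Regression Is Uniformly Ergodic," *Electronic Journal of Statistics*, 7, 2054–2064.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004), "The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems," *Journal of Functional Analysis*, 214, 410–427.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977), "Maximum Likelihood From Incomplete Data via the EM Algorithm," *Journal of the Royal Statistical Society*, Ser. B, 39, 1–38.

Eldan, R. (2013), "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geometric and Functional Analysis*, 23, 532–569.

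Gromov, M., and Milman, V. D. (1983), "A Topological Application of the Isoperimetric Inequality," *American Journal of Mathematics*, 105, 843–854.

Hobert, J. P., and Marchev, D. (2008), "A Theoretical Comparison of the Data Augmentation, Marginal Augmentation and PX-DA Algorithms," *The Annals of Statistics*, 36, 532–554.

Johndrow, J. E., Smith, A., Pillai, N., and Dunson, D. B. (2019), "MCMC for Imbalanced Categorical Data," *Journal of the American Statistical Association*, 114, 1394–1403.

Khare, K., and Hobert, J. P. (2013), "Geometric Ergodicity of the Bayesian Lasso," *Electronic Journal of Statistics*, 7, 2150–2163.

Klartag, B. (2023), "Logarithmic Bounds for Isoperimetry and Slices of Convex Sets," *Ars Inveniendi Analytica*; arXiv:2303.14938.

Lee, H., and Zhang, K. (2024), "Fast Mixing of Data Augmentation Algorithms: Bayesian Probit, Logit, and Lasso Regression," arXiv:2412.07999.

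Liu, J. S. (1994), "Fraction of Missing Information and Convergence Rate of Data Augmentation," in *Proceedings of the 26th Symposium on the Interface*, pp. 490–497.

Lovász, L., and Simonovits, M. (1993), "Random Walks in a Convex Body and an Improved Volume Algorithm," *Random Structures and Algorithms*, 4, 359–412.

Lovász, L., and Vempala, S. (2007), "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures and Algorithms*, 30, 307–358.

Park, T., and Casella, G. (2008), "The Bayesian Lasso," *Journal of the American Statistical Association*, 103, 681–686.

Polson, N. G., and Scott, J. G. (2013), "Data Augmentation for Non-Gaussian Regression Models Using Variance-Mean Mixtures," *Biometrika*, 100, 459–471.

Polson, N. G., Scott, J. G., and Windle, J. (2013), "Bayesian Inference for Logistic Models Using Pólya–Gamma Latent Variables," *Journal of the American Statistical Association*, 108, 1339–1349.

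Qin, Q., and Hobert, J. P. (2019), "Convergence Complexity Analysis of Albert and Chib's Algorithm for Bayesian Probit Regression," *The Annals of Statistics*, 47, 2320–2347.

Rajaratnam, B., Sparks, D., Khare, K., and Zhang, L. (2019), "Uncertainty Quantification for Modern High-Dimensional Regression via Scalable Bayesian Methods," *Journal of Computational and Graphical Statistics*, 28, 174–184.

Sahu, S. K., and Roberts, G. O. (1999), "On Convergence of the EM Algorithm and the Gibbs Sampler," *Statistics and Computing*, 9, 55–64.

Song and Zhang (2026), "An $O(1)$ Bound for the KLS Constant," arXiv:2610.01447.

Tanner, M. A., and Wong, W. H. (1987), "The Calculation of Posterior Distributions by Data Augmentation," *Journal of the American Statistical Association*, 82, 528–550.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

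van Dyk, D. A., and Meng, X.-L. (2001), "The Art of Data Augmentation," *Journal of Computational and Graphical Statistics*, 10, 1–50.

West, M. (1987), "On Scale Mixtures of Normal Distributions," *Biometrika*, 74, 646–648.
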